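# Lindblad detection in unknown noise: the optimal exponent for a single-excitation sensor with quantum control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak dissipative signal of total rate $\kappa$ can be detected on top of $N$ unknown noise modes by testing the rank of the state produced in a short evolution. This takes total time $\mathcal O(N^2/\kappa)$. We determine how much ideal quantum control can save for a sensor that holds one excitation. If the noise and signal are classical white fields, then time $\mathcal O(N^{3/2}/\kappa)$ suffices in any dimension. We prove that the exponent $3/2$ is optimal among all protocols with ancillas, feedback, and collective measurements, provided that the dimension is at least $N^5$ and the rank of the signal is unrestricted. Under the same conditions, if relaxation is $\gamma$ times as fast as excitation, with $0\le\gamma\le N$, then the optimal time is $N^{2-o(1)}/(\kappa\sqrt{1+\gamma N})$. The $N^{3/2}$ upper bound also applies to correlated decay of a qubit array with a real decay matrix.

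---

*Introduction.*—Searches for weak stochastic fields must contend with stronger noise whose mode structure is poorly known. Gardner, Belliardo, Lee, Gefen, and Jiang [1] showed that knowing the rank of the noise is enough. For Lindblad detection, they propose evolving a pure probe for a short time, repeating, and testing the rank of the output by weak Schur sampling (WSS). They prove that WSS is the best measurement of those copies, but they do not optimise how the dynamics is probed.

Optimal control has been studied for known noise operators [2], for discriminating two known Lindbladians [3], and for testing the overall strength of dissipation [4]. To our knowledge, it has not been determined whether control lowers the cost of unknown noise modes.

We study this question for a sensor with a ground state $|0\rangle$ and a $d$-dimensional excited manifold. The environment is described by an unknown rate matrix $C=\sum_a\kappa_a|v_a\rangle\langle v_a|$ on that manifold, with orthonormal $v_a$ and $\kappa_1\ge\kappa_2\ge\dots\ge0$. The master equation is:

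$$\dot\rho=\mathcal U_C(\rho)+\gamma\,\mathcal D_C(\rho),\qquad \mathcal U_C=\sum_a\kappa_a\mathcal L_{|v_a\rangle\langle0|},\qquad \mathcal D_C=\sum_a\kappa_a\mathcal L_{|0\rangle\langle v_a|},\tag{1}$$

where $\mathcal L_L(\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$ and the ratio $\gamma$ is known. A classical white field has $\gamma=1$, a thermal bath has $\gamma>1$, and a pure source has $\gamma=0$. We test whether at most $N$ modes are present, or whether up to $S$ further modes carry a total rate of at least $\kappa$:

$$H_0:\ \operatorname{rank}C\le N,\qquad\quad H_1:\ \operatorname{rank}C\le N+S,\quad \sum_{a>N}\kappa_a\ge\kappa .\tag{2}$$

The value $S=\infty$ is allowed.

A *protocol of duration $T$* interleaves finitely many periods of evolution under Eq. 1, of total length $T$, with arbitrary instantaneous channels on the sensor and a noiseless ancilla. It ends with a binary measurement. This includes entangled probes, feedback, and error correction.

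Let $T^\star$ be the infimum of all $T$ such that, for every finite $\Gamma$, some protocol of duration $T$ has type 1 and type 2 errors at most $1/3$ whenever $\operatorname{Tr}C\le\Gamma$. The total noise strength may thus set the speed of the controls but not the sensing time.

We show that:

$$\frac{N^{1-\eta}S_\star}{\kappa}\ \le\ T^\star\ \le\ \mathcal O\!\left(\frac{NS_\star}{\kappa}\right),\qquad S_\star=\min\left\{S,\ \frac{N}{\sqrt{1+\gamma N}}\right\},\tag{3}$$

for $0\le\gamma\le N$. The lower bound holds for any fixed $0<\eta<1$ when $N$ is large, $d\ge N^5$, and $S\ge N^\eta$. We begin with rank testing, then give a faster protocol and the lower bound, and finish with applications.

*Rank testing.*—Starting from $|0\rangle$, the state after a short time $t$ is $(1-t\operatorname{Tr}C)|0\rangle\langle0|+tC$ to first order. As $t\to0$, the scheme of Ref. [1] therefore collects a Poisson stream of copies of $C/\operatorname{Tr}C$ at rate $\operatorname{Tr}C$. We call a protocol *short-time* if it uses only this stream.

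The rank test reports a signal if the Young diagram returned by WSS has more than $N$ rows, which never happens under $H_0$. O'Donnell and Wright [5, Theorem 1.11] showed that $\mathcal O(N^2/\theta)$ copies suffice for detection with constant probability when the eigenvalues beyond the $N$th sum to at least $\theta$. Here $\theta=\kappa/\operatorname{Tr}C$, so the time is:

$$T=\mathcal O(N^2/\kappa).\tag{4}$$

Wang [6, Theorem 1.9] recently proved that this number of copies is optimal up to logarithms, even with two-sided error. A polynomial gain must therefore come from a better use of the sensor.

The rank test is faster when the signal has few modes. The number of rows is distributed as the length of the longest strictly decreasing subsequence of the random word of mode labels [5]. It exceeds $N$ once the labels $N+1,N,\dots,1$ have appeared in that order. The mean waiting time for this event is:

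$$\sum_{a\le N+1}\frac1{\kappa_a}\le\frac{N+1}{\kappa_{N+1}}.\tag{5}$$

The difficult signals are thus those spread over many weak modes.

*Dwell-time test.*—Weak modes also relax slowly. Suppose that we monitor only whether the sensor is excited, and leave each excitation in place until it decays. Mode $a$ is entered at rate $\kappa_a$ and has lifetime $1/(\gamma\kappa_a)$. On average, every mode then takes up the same amount of time, however weak it is.

To bound the duration, we reset the sensor whenever an excitation has survived for time $t_c/\gamma$. Let $Y$ be $\gamma$ times the total time spent excited while the sensor accumulates time $s$ in $|0\rangle$. Then:

$$\mathbb E[Y]/s=\sum_a\left(1-e^{-\kappa_at_c}\right)\le\operatorname{rank}C.\tag{6}$$

This counts modes without an ancilla. It is a dynamical analogue of estimating a support size by averaging inverse probabilities [7].

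The two tests are complementary. Consider $j$ signal modes of rate $\kappa/j$. The rank test takes time about $Nj/\kappa$. The dwell-time test needs about $(N/j)^2$ excursions of length $j/(\gamma\kappa)$, for a total of $N^2/(\gamma j\kappa)$. These times cross at $j=\sqrt{N/\gamma}$. The same balance can be achieved for every spectrum:

**Proposition 1.** *For all $d,N,S\ge1$ and $0\le\gamma\le N$, we have $T^\star=\mathcal O(NS_\star/\kappa)$ with an absolute constant.*

We prove this in the Appendix by running the dwell-time test at geometrically spaced scales. A majority vote reduces both errors to $\beta$ at the cost of a factor $\mathcal O(\log(1/\beta))$.

| Protocol | Total time | Source |
|---|---|---|
| Rank test (WSS) | $\mathcal O(N^2/\kappa)$ | Refs. [1, 5] |
| Lower bound, short-time protocols | $N^{2-o(1)}/\kappa$ | Ref. [6]; also Proposition 3 at $\gamma=0$ |
| Rank test and dwell-time test | $\mathcal O(N^{3/2}/\kappa)$ | Proposition 1 |
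| Lower bound, arbitrary control | $N^{3/2-o(1)}/\kappa$ | Proposition 3 |

**Table I.** Sensing time for classical fields ($\gamma=1$), unrestricted signal rank, and constant error. The lower bounds assume sufficiently large dimension.

*Limits of relaxation.*—A general protocol could process its stored excitations collectively and expose them to the noise again in superposition. To bound such protocols, we first isolate the relaxation term $\mathcal D_C$.

The usual bounds of noisy metrology compare generators that are close in operator norm. Our hard instances have different ranks and are far apart in that norm. We will instead place their large difference at the far end of a chain of unknown modes. An excitation almost always decays before it gets there, whatever control is applied. This is related in spirit to the impossibility of distinguishing semi-transparent objects without absorption [8].

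Let $\mathbb C^{r_0}\subseteq\mathbb C^{r_1}$, and assign each coordinate a nonnegative integer *depth*. Let $P_k$ project onto depth $k$. For an integer $\ell\ge1$ and a real number $z>1$, set $\Pi=\sum_{k<\ell}P_k$ and $w=\sum_kz^kP_k$. Assume that the range of $\Pi$ lies in $\mathbb C^{r_0}$. Unmarked norms are operator norms.

**Proposition 2.** *For $b=0,1$, let $B_b$ be Hermitian on $\mathbb C^{r_b}$, with:*

$$\|w(B_b-I)w^{-1}\|\le\tfrac12,\qquad\|\Pi(B_0-B_1)\Pi\|\le\varepsilon.\tag{7}$$

*Let $V$ be a Haar-random isometry from $\mathbb C^{r_1}$ into a known subspace of the excited manifold of dimension at least $r_1D$, where $D$ is a positive integer. Suppose that a protocol is told $VP_0$ and evolves under $\mathcal D_{VB_bV^\dagger}$ for total time $\tau$. Averaged over $V$, its output distributions for $b=0$ and $b=1$ differ in total variation by at most:*

$$\varepsilon\sqrt{6\tau}+11\,\tau z^{-\ell}+9\,\tau D^{-1/2}.\tag{8}$$

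The proof in the Appendix purifies the random embedding, following Zhandry's recording method [9]. It then applies an exponential weight of Combes–Thomas type [10] and the channel-extension argument of noisy metrology [11].

*Lower bound.*—We can now state our main result.

**Proposition 3.** *For every $0<\eta<1$ there is an $N_\eta$ such that, if $N\ge N_\eta$, $d\ge N^5$, $S\ge N^\eta$, and $0\le\gamma\le N$, then:*

$$T^\star\ge N^{1-\eta}S_\star/\kappa.\tag{9}$$

The proof is in the Appendix. Its hard instances are products of random matrices with matched moments and a normalising tilt, an approach that we take from the copy lower bounds of Fanizza, O'Donnell, and Wadhwa [12] (see also Ref. [6]). Indistinguishability of the copies is not enough here, because the copies are correlated with the channel into which they can be fed.

We handle this correlation as follows. Up to a small error, $n$ copies are a mixture of states that each occupy only $\mathcal O(\sqrt n)$ modes. We reveal those modes to the protocol, which can then prepare the copies itself. For our ensemble, the posterior of $C$ is explicit. A banded reduction in the style of Ref. [13] shows that the two posteriors can be coupled to satisfy Eq. 7.

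*Noise spectroscopy.*—Let a circular complex Gaussian field with $\mathbb E[\xi(t)\xi(t')^\dagger]=C\,\delta(t-t')$ drive the sensor through $H(t)=\sum_j\xi_j(t)|j\rangle\langle0|+\text{h.c.}$ Averaging over the field gives Eq. 1 with $\gamma=1$. This is a multimode version of the two-quadrature noise used for dark matter in Ref. [1], with the ladder operators truncated at one quantum in total. Table I applies to this setting.

Equation 3 also describes the dependence on the bath. For unrestricted signals and $d\ge N^5$, the optimal exponent of $N$ is $1$ for a cold bath with $\gamma=N$, and it is $2$ for a pure source. No control strategy can therefore improve the exponent of Ref. [1] for all Lindbladians.

*Correlated decay.*—Ref. [1] also proposes detecting correlated decay. Consider $d$ qubits with no Hamiltonian and with jump operators $L_a=\sum_jv_{aj}\sigma_j^-$ at rates $\kappa_a$, where the $v_a$ are real and orthonormal. Prepare $|1\cdots1\rangle$, monitor the total excitation number, and flip every qubit after each jump.

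A jump through $L_a$ occurs at rate $\kappa_a$, and the flip turns the result into the single-excitation state with amplitudes $v_{aj}$. This state decays to $|0\cdots0\rangle$ at rate $\kappa_a$, and the next flip restores the probe. Both of our tests therefore run with $\gamma=1$, and time $\mathcal O(N^{3/2}/\kappa)$ suffices. Proposition 3 does not cover this system, since the array can hold many excitations.

*Conclusions.*—For a single-excitation sensor in high dimension, ideal control lowers the cost of $N$ unknown classical noise modes from exponent $2$ to exponent $3/2$, and no protocol does better. The exponent is attained by WSS for signals with few modes and by timing the relaxation for signals with many. Our lower bound loses a factor $N^\eta$ and does not cover $S<N^\eta$ or $d<N^5$. It also remains open how much more can be gained by sensors that hold many excitations.

## References

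[1] J. W. Gardner, F. Belliardo, G. Lee, T. Gefen, and L. Jiang, *Quantum superresolution and noise spectroscopy with quantum computing*, arXiv:2602.17862.

[2] J. W. Gardner et al., *Lindblad estimation with fast and precise quantum control*, arXiv:2501.03364.

[3] R. Salzmann, L. Lami, M. B. Plenio, and S. F. Huelga, *Discriminating Lindbladian dynamics*, arXiv:2610.03629.

[4] Y. Cai, *Optimal detection of dissipation in Lindbladian dynamics*, arXiv:2603.17736; J. Bao, Y. Cai, and Z.-X. Shang, *Optimal tolerant testing of Lindbladian dissipation*, arXiv:2609.38160.

[5] R. O'Donnell and J. Wright, *Quantum spectrum testing*, arXiv:1501.05028.

[6] Q. Wang, *A unified complexity framework for quantum property testing*, arXiv:2608.02600.

[7] C. Canonne and R. Rubinfeld, *Testing probability distributions underlying aggregated data*, ICALP (2014).

[8] G. Mitchison and S. Massar, Phys. Rev. A **63**, 032105 (2001).

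[9] M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO (2019).

[10] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[11] A. Fujiwara and H. Imai, J. Phys. A **41**, 255304 (2008); R. Demkowicz-Dobrzański, J. Czajkowski, and P. Sekatski, Phys. Rev. X **7**, 041009 (2017); S. Zhou, M. Zhang, J. Preskill, and L. Jiang, Nat. Commun. **9**, 78 (2018).

[12] M. Fanizza, R. O'Donnell, and C. Wadhwa, *Spectrum estimation is almost as hard as tomography*, arXiv:2607.29680.

[13] I. Dumitriu and A. Edelman, J. Math. Phys. **43**, 5830 (2002); Y. M. Lu, IEEE Trans. Inf. Theory **67**, 8264 (2021).

[14] Z. D. Bai and Y. Q. Yin, Ann. Probab. **21**, 1275 (1993).

## Appendix

The three propositions are proved in order. Auxiliary notation is local to each proof.

### Proof of Proposition 1

In both tests, the sensor stays diagonal in the basis $\{|0\rangle,|v_a\rangle\}$. It is a classical Markov chain, which monitoring does not disturb.

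We argue with continuous monitoring. If $\operatorname{Tr}C\le\Gamma$, then a grid of spacing $\delta t$ has two events in one interval with probability $\mathcal O(\delta t)$, and it changes the recorded times by $\mathcal O(\delta t)$ in expectation. Both estimates are uniform in $C$. The Chebyshev bounds below remain valid, up to a constant, if their margins are halved. A sufficiently fine grid therefore works as well.

By Eq. 5 and Markov's inequality, the rank test with duration $10(N+1)J/\kappa$ detects with probability at least $0.9$ whenever $\kappa_{N+1}\ge\kappa/J$. Under $H_1$ this holds for $J=S$, which settles the case $S_\star=S$. Otherwise, if $\gamma\le1/N$, then $S_\star\ge N/\sqrt2$ and Eq. 4 suffices.

It remains to achieve time $\mathcal O(NJ/\kappa)$ for $1/N\le\gamma\le N$, where $J=\sqrt{N/\gamma}\in[1,N]$. Run the rank test with this $J$. Then run a dwell-time test for each $j=2^iJ$, $i=1,2,\dots$, ending with the first $j\ge8N$. Thus $j\le16N$. At scale $j$, set:

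$$x=\frac\kappa j,\qquad\nu=\frac{64N}{j}\ge4,\qquad t_c=\frac{\ln\nu}{x},\qquad s=\frac{c\,2^{i/2}N}{j\kappa},$$

where $c$ is a large absolute constant. Report a signal as soon as $Y$ reaches $s(N+j/8)$.

This test lasts at most $s(1+3N/\gamma)\le4sN/\gamma$. Summing over $i$ gives $\mathcal O(N^2/(\gamma J\kappa))=\mathcal O(NJ/\kappa)$.

Without the early stop, $Y$ is a sum of independent compound Poisson variables, one for each mode. Let $E_a$ be exponential with rate $\kappa_a$. Mode $a$ contributes mean $sf_a$ and variance $sg_a$, where:

$$f_a=1-e^{-\kappa_at_c},\qquad g_a=\kappa_a\,\mathbb E[\min(E_a,t_c)^2]\le\min\{2/\kappa_a,\ t_cf_a\}.$$

*Type 1 error.* Under $H_0$, let $\Delta=N-\sum_af_a\ge\sum_{a:\kappa_a>0}(1-f_a)$. If $\kappa_a\ge x/2$, then $g_a\le4/x$. If $0<\kappa_a<x/2$, then $1-f_a\ge\nu^{-1/2}$, and so $g_a\le t_c\le\sqrt\nu/x\le\nu(1-f_a)/x$. Hence:

$$\sum_ag_a\le\frac{4N+\nu\Delta}{x}\le\frac{\nu\,(j/8+\Delta)}{x}.$$

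The threshold exceeds the mean by $s(j/8+\Delta)$. Chebyshev's inequality bounds the false alarm probability by $8\nu/(sxj)=512\cdot2^{-i/2}/c$. The sum over $i$ is below $0.1$ for large $c$.

*Type 2 error.* Under $H_1$, we may assume that $\kappa_{N+1}<\kappa/J$. Then either $x\le\kappa_{N+1}<2x$ at some scale, or $\kappa_{N+1}<x$ at the last scale. At that scale, concavity gives:

$$F:=\sum_{a>N}f_a\ge\frac{1-\nu^{-2}}{2x}\sum_{a>N}\kappa_a\ge\frac{15j}{32}.$$

In the first case, the top $N$ modes contribute at least $N-j/64$ to $\sum f_a$ and at most $2N/x$ to $\sum g_a$. In the second case, we discard their nonnegative contribution to $Y$ and use $N+j/8\le j/4$.

In both cases, the mean exceeds the threshold by at least $7sF/15$. The variance is at most $s(2N+\nu F)/x\le2s\nu F/x$. The miss probability is therefore $\mathcal O(\nu/(sxj))=\mathcal O(1/c)$. ∎

### Proof of Proposition 2

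By Eq. 7, the spectrum of $B_b$ lies in $[\frac12,\frac32]$. We first show that $B=B_b$ may be replaced by $B'=\Pi B\Pi$, and then compare $B_0'$ with $B_1'$.

We use Duhamel's bound throughout. Changing the generator from $\mathcal G$ to $\mathcal G'$ changes the final state of a protocol by at most $\int_0^\tau\|(\mathcal G-\mathcal G')(\sigma_t)\|_1\,dt$ in trace norm. Here $\sigma_t$ may be taken to be the state under either generator.

*Recording the embedding.* Write $V=W\sum_kP_k\otimes|\phi_k\rangle$, where $W$ is a Haar isometry on $\mathbb C^{r_1}\otimes\mathbb C^D$ and:

$$|\phi_k\rangle=D^{-1/2}\sum_{y=1}^De^{i\phi_{ky}}|y\rangle.$$

The phases are zero for $k=0$, and independent and uniform for $k\ge1$. This $V$ is Haar distributed, and $VP_0$ depends only on $W$. We fix $W$ and reveal it to the protocol.

Store the phases in a register $\mathcal F=L^2(d\phi)$ that starts in the constant function. Then $V$ becomes an isometry $\mathsf V$ from $\mathbb C^{r_b}\otimes\mathcal F$ to the sensor and $\mathcal F$, acting on $\mathcal F$ by multiplication. The evolution averaged over phases is the marginal of the evolution generated by:

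$$\mathcal D_B^{\mathsf V}(\sigma)=|0\rangle\langle0|\otimes\operatorname{Tr}_{\mathbb C^{r_b}}[B\,\mathsf V^\dagger\sigma\mathsf V]-\tfrac12\{\mathsf VB\mathsf V^\dagger,\sigma\}.\tag{10}$$

Let $F$ project onto the subspace $\mathcal F_+$ on which all Fourier indices $n_{ky}$ are nonnegative. The map $\mathsf V$ preserves $\mathcal F_+$, and its adjoint almost does:

$$\|(1-F)\mathsf V^\dagger F\|\le D^{-1/2}.\tag{11}$$

To see this, note that different depths are orthogonal. At depth $k\ge1$, the adjoint maps $\sum_y|y\rangle\chi_y$ to $D^{-1/2}\sum_ye^{-i\phi_{ky}}\chi_y$. If each $\chi_y$ is supported on $\mathcal F_+$, then the part of the $y$th term outside $\mathcal F_+$ has $n_{ky}=-1$ and no other negative index. These parts are mutually orthogonal, which gives Eq. 11.

Put $\mathsf V_+=\mathsf VF$. The Lindbladian $\mathcal D_B^{\mathsf V_+}$ keeps the state supported on $\mathcal F_+$. On such states, Eq. 11 gives $\|(\mathcal D_B^{\mathsf V}-\mathcal D_B^{\mathsf V_+})(\sigma)\|_1\le3\|B\|D^{-1/2}$. Exchanging $\mathsf V$ and $\mathsf V_+$ thus costs at most $\frac94\tau D^{-1/2}$ in total variation, both for $B$ and for $B'$.

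*Deep modes stay empty.* Let $\sigma_t$ evolve under $\mathcal D_B^{\mathsf V_+}$, and write $\langle M\rangle_t=\operatorname{Tr}[\sigma_t\mathsf V_+M\mathsf V_+^\dagger]$. On $\mathcal F_+$, define:

$$\Phi=\sum_{k\ge1}z^{2k}\sum_yn_{ky}\succeq0.$$

Since $\Phi\mathsf V_+=\mathsf V_+(\Phi+w^2-P_0)$, Eq. 10 gives:

$$\frac{d}{dt}\operatorname{Tr}[\sigma_t\Phi]=-\tfrac12\big\langle\{B,\,w^2-P_0\}\big\rangle_t .\tag{12}$$

Although $\Phi$ is unbounded, the generator is bounded and raises the Fourier degree by at most one. Its exponential series therefore justifies this calculation.

The controls do not act on $\mathcal F$, so they preserve $\operatorname{Tr}[\sigma_t\Phi]$. This quantity starts at zero and is never negative. Moreover, Eq. 7 gives $\{B,w^2\}=w(wBw^{-1}+w^{-1}Bw)w\succeq w^2$. Integrating Eq. 12 yields:

$$\int_0^\tau\langle w^2\rangle_t\,dt\le\int_0^\tau\langle\{B,P_0\}\rangle_t\,dt\le3\tau.\tag{13}$$

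Let $\Delta=B-B'=(1-\Pi)B+\Pi B(1-\Pi)$. We have $\|(1-\Pi)w^{-1}\|\le z^{-\ell}$ and $\|wBw^{-1}\|\le\frac32$, so $\|\Delta w^{-1}\|\le3z^{-\ell}$. Equation 10 is linear in $B$, and Hölder's inequality gives:

$$\|\mathcal D_\Delta^{\mathsf V_+}(\sigma_t)\|_1\le2\|\Delta\mathsf V_+^\dagger\sigma_t^{1/2}\|_2\le6z^{-\ell}\langle w^2\rangle_t^{1/2}.$$

By Eq. 13 and the Cauchy–Schwarz inequality, replacing $B$ by $B'$ costs at most $3\sqrt3\,\tau z^{-\ell}$ in total variation. We then return from $\mathsf V_+$ to $\mathsf V$. Doing this for both values of $b$ accounts for the last two terms of Eq. 8.

*Comparing the shallow parts.* Now fix $V$ and suppress it. On the range of $\Pi$, both matrices $B_b'$ have spectrum in $[\frac12,\frac32]$. On that range, set:

$$H=B_0'^{-1/2}B_1'B_0'^{-1/2},\qquad K_0=B_0'^{1/2},\qquad K_1=H^{1/2}K_0,$$

and extend $K_b$ by zero. Then $K_b^\dagger K_b=B_b'$, and $K_0^\dagger K_1$ is Hermitian. Also $\|K_0-K_1\|^2\le\frac32\|H-I\|^2\le6\varepsilon^2$.

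Let $h_t(y)=\sqrt{(1-e^{-ty})/y}$. Relaxation for time $t$ has the isometric dilation:

$$\mathcal V_b|x\rangle=e^{-tB_b'/2}|x\rangle\otimes|\varnothing\rangle+|0\rangle\otimes K_b\,h_t(B_b')|x\rangle,$$

where $|\varnothing\rangle$ is an additional orthogonal state of the environment. It follows that:

$$\mathcal V_0^\dagger\mathcal V_1=I-\tfrac t2(K_0-K_1)^\dagger(K_0-K_1)+\mathcal O(t^2).$$

Purify the controls, which then preserve inner products, and subdivide the evolution arbitrarily finely. The overlap of the two final pure states is within $3\varepsilon^2\tau$ of one. Their trace distance is thus at most $\varepsilon\sqrt{6\tau}$. ∎

### Proof of Proposition 3

*Parameters.* Let $\zeta=\eta/6$. Implicit constants depend only on $\eta$, and $o(1)$ refers to $N\to\infty$, uniformly in the other parameters. Set:

$$m=\lfloor N^{1-\zeta}\rfloor,\qquad n=\lfloor m^2/100\rfloor,\qquad Q=\lfloor N^\zeta\rfloor,\qquad J=\max\{1,\lfloor S_\star N^{-2\zeta}\rfloor\},$$

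$$\varepsilon=QJ/N,\qquad\ell=\lfloor(\zeta/4)\log_2N\rfloor,\qquad z=2^{12/\zeta}.$$

The assumptions imply that:

$$QJ\le\min\{S,N^{1-\zeta}\},\qquad\gamma J^2\le N,\qquad m4^\ell=o(N),\qquad z^{-\ell}=\mathcal O(N^{-3}).\tag{14}$$

Choose the unit of time so that $\kappa=J/2$. We show that every protocol of duration $T\le N^{1-3\zeta}$ fails. Since $J\ge S_\star N^{-2\zeta}/2$, this proves Eq. 9 for large $N$.

*Step 1: two lists of widths.* Let $p=\lceil3/\zeta\rceil$ and $K_0=\lceil3p/\zeta\rceil$. Let $L$ be a large integer, fixed in Step 5 as a function of $\eta$, and put $N_*=\lfloor N/(2L^{K_0})\rfloor$. Consider the lists:

$$N_i=L^iN_*+Ja_i,\qquad0\le i\le K_0,\qquad a_i\in\{0,\dots,Q-1\}.$$

The $p$ power sums $\sum_i(N_*/N_i)^k$, $1\le k\le p$, lie in $[0,K_0+1]$. They fall into $\mathcal O(N^{3p})$ cells of side $N^{-3}$, whereas there are $Q^{K_0+1}\gg N^{3p}$ lists. Two distinct lists therefore share a cell.

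Delete their common initial segment and call the remainders $(N_0^{(b)},\dots,N_K^{(b)})$, for $b=0,1$. Here $K\ge1$, since changing a single width moves the first power sum by $\Omega(1/N)$. Label the lists so that $r_b=N_0^{(b)}$ satisfies $r_0<r_1$.

All widths are $\Theta(N)$ and at most $N/2+o(N)$. Consecutive widths have ratio $L+o(1)$. Corresponding widths differ by at most $QJ$, and $r_1-r_0\ge J$. Expanding the logarithm to order $p$ gives, for $|c|\le m$:

$$\sum_{i=0}^K\ln\big(1+c/N_i^{(0)}\big)-\sum_{i=0}^K\ln\big(1+c/N_i^{(1)}\big)=\mathcal O(N^{-3}).\tag{15}$$

*Step 2: Gaussian products in banded form.* We omit $b$ for now. Let $Z_1,\dots,Z_K$ be independent standard complex Gaussian matrices, with $Z_i$ of size $N_i\times N_{i-1}$. Put $Y_i=Z_i/\sqrt{N_i}$, $Y=Y_K\cdots Y_1$, and $A=Y^\dagger Y$.

We build an orthonormal basis of each layer $\mathbb C^{N_i}$ by queries. A forward query applies $Z_{i+1}$ to a basis vector of layer $i<K$. A backward query applies $Z_i^\dagger$ to a basis vector of layer $i>0$. We take the part of the answer orthogonal to the vectors already chosen in the target layer, normalise it, and add it to that layer's basis. We call its length a *pivot*.

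Start with $e_1,\dots,e_m$ in layer 0. Query them forward in order, then query the $m$ new vectors of layer 1 forward, and continue to layer $K$. All these vectors have depth 0. In round $k=1,\dots,2\ell$, make every outstanding query on the vectors of depth $k-1$, in a fixed order, and give the new vectors depth $k$. This chooses at most $2(K+1)m4^\ell=o(N)$ vectors. Complete each basis with vectors of depth $2\ell$.

Given the earlier answers, each $Z_i$ is still standard Gaussian between the orthogonal complements of the vectors on which $Z_i$ and $Z_i^\dagger$ have been queried. By induction on the queries, the matrices have the following form in the new bases.

1. Their entries are independent. Each is zero, a standard complex Gaussian, or a pivot. A squared pivot is $\mathrm{Gamma}(N_j-s)$, where $j$ is the target layer and $s$ is the number of vectors previously chosen there.
2. In the rows and columns of depth below $2\ell$, the pattern of entries and the numbers $s$ do not depend on the widths.
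3. The forward pivots of $Z_i$ lie in distinct rows and columns, as do its backward pivots.
4. Each $Z_i$ connects only depths that differ by at most one.
5. The depth-0 columns of $Y_i$ form an upper triangular $m\times m$ block $R_i$, with $N_i(R_i)_{kk}^2\sim\mathrm{Gamma}(N_i-k+1)$.

Write $R=R_K\cdots R_1$.

*Step 3: the priors.* Reserve $N-r_0$ fixed modes of the sensor. Let $U$ be an independent Haar isometry from $\mathbb C^{N_K}$ into the remaining modes, and set:

$$X=UY,\qquad\varrho=\frac{XX^\dagger}{\operatorname{Tr}XX^\dagger},\qquad C=r_0\varrho\oplus I_{N-r_0}.\tag{16}$$

Thus $\operatorname{Tr}C=N$ and $\operatorname{rank}C=N+r_b-r_0$. In the original coordinates, the law $\mu$ of $X$ is invariant under right multiplication by unitaries.

For a partition $\lambda$ of $n$, let $f_\lambda$ be the dimension of the corresponding irreducible representation of the symmetric group. Let $q_\lambda$ be the Schur functor. Schur–Weyl duality gives:

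$$(XX^\dagger)^{\otimes n}=\bigoplus_\lambda I_{f_\lambda}\otimes q_\lambda(X)q_\lambda(X)^\dagger.$$

The domain of $q_\lambda(X)$ has dimension $d_\lambda=(f_\lambda/n!)\prod_{\square\in\lambda}(N_0+c_\square)$, where $c_\square$ is the column index of the box minus its row index. Its unit highest-weight vector $h_\lambda$ is a tensor product of wedges $e_1\wedge\dots\wedge e_k$, one for each column of $\lambda$.

We consider only partitions that fit in an $m\times m$ box. The first $m$ columns of $X$ equal $ER$ for an isometry $E$. Since $R$ is upper triangular:

$$q_\lambda(X)h_\lambda=\Big(\prod_kR_{kk}^{\lambda_k}\Big)\,q_\lambda(E)h_\lambda .$$

Our prior under hypothesis $b$ draws $(\lambda,X)$ from the tilted law proportional to:

$$f_\lambda\,d_\lambda\prod_kR_{kk}^{2\lambda_k}\,\mu(dX),\tag{17}$$

and defines $C$ by Eq. 16. This law has three useful properties.

First, the Gamma moments in item 5 show that the total weight of $\lambda$ in Eq. 17 is:

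$$\frac{N_0^{\,n}f_\lambda^2}{n!}\prod_{\square\in\lambda}\prod_{i=0}^K\Big(1+\frac{c_\square}{N_i}\Big).\tag{18}$$

By Eq. 15 and $n\le N^2$, the two normalised laws of $\lambda$ are $o(1)$ apart in total variation.

Second, given $\lambda$, the tilt only raises the Gamma shape of $N_i(R_i)_{kk}^2$ by $\lambda_k\le m$. The entries in Step 2 remain independent, and $U$ remains Haar and independent of them.

Third, consider the state:

$$\omega_{\lambda,E}=\frac{I_{f_\lambda}}{f_\lambda}\otimes q_\lambda(E)\,h_\lambda h_\lambda^\dagger\,q_\lambda(E)^\dagger .$$

Average it against Eq. 17 and any bounded function of $XX^\dagger$. Right invariance of $\mu$ and Schur's lemma replace $d_\lambda h_\lambda h_\lambda^\dagger$ by the identity. Hence:

$$\mathbb E[\omega_{\lambda,E}\mid\varrho]=\frac{\Pi_{\rm box}\,\varrho^{\otimes n}}{\operatorname{Tr}[\Pi_{\rm box}\,\varrho^{\otimes n}]},\tag{19}$$

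where $\Pi_{\rm box}$ projects onto the partitions that fit in the box.

The state in Eq. 19 is $o(1)$ from $\varrho^{\otimes n}$ in trace distance whenever $m\|\varrho\|\le\frac12$. Indeed, a diagram outside the box requires a weakly increasing or strictly decreasing subsequence of length $m$ in the word of labels [5]. Let $p_a$ be the eigenvalues of $\varrho$. For $m$ given positions, each of these two events has probability at most the coefficient of $y^m$ in $\prod_a(1-yp_a)^{-1}$. Evaluating at $y=m$ bounds that coefficient by $(e^2/m)^m$. A union bound gives:

$$1-\operatorname{Tr}[\Pi_{\rm box}\,\varrho^{\otimes n}]\le2\binom nm\Big(\frac{e^2}{m}\Big)^m\le2\Big(\frac{e^3}{100}\Big)^m=o(1).\tag{20}$$

*Step 4: coupling the posteriors.* Fix $\lambda$. We couple four ensembles: the two hypotheses, each with and without the tilt. We work in the bases of Step 2 and pad with zeros at depth $2\ell$ when sizes differ.

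Use the same Gaussian entries in all rows and columns of depth below $2\ell$. For each pivot, use a single Gamma process evaluated at the required shapes. The following estimates hold with probability $1-o(1)$, uniformly in $\lambda$.

The Chernoff bound gives $\Pr[\mathrm{Gamma}(a)>2a+y]\le e^{-y/2}$. All squared pivots are also $1+o(1)$ times their shapes, which are $\Theta(N)$. Changing a shape by $a$ therefore changes the corresponding entry of $Y_i$ by $\mathcal O((a+\log N)/N)$, simultaneously for all pivots.

By item 3, the tilt changes each $Y_i$ by $o(1)$ in norm. Before the tilt, the Bai–Yin theorem [14] says that the extreme singular values of $Y_i$ converge to $1\pm L^{-1/2}$. The off-diagonal part of $R_i$ has expected norm $\mathcal O(\sqrt{m/N})=o(1)$. Thus, for any fixed $\delta>0$, we can take $L$ large enough in terms of $\delta$ and $K_0$ that:

$$\|A_b-I\|\le\delta,\qquad\|R^{(b)}-I_m\|\le\delta.\tag{21}$$

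Between the hypotheses, shapes differ by at most $QJ=\varepsilon N\gg\log N$. The normalisations $N_i^{-1/2}$ differ by a factor $1+\mathcal O(\varepsilon)$. Hence $Y_i^{(0)}-Y_i^{(1)}$ and its adjoint have norm $\mathcal O(\varepsilon)$ on vectors of depth below $2\ell$. Telescoping the products and using item 4 gives, with or without the tilt:

$$\Big\|(A_0-A_1)\sum_{k<2\ell-2K}P_k\Big\|=\mathcal O(\varepsilon),\qquad\|R^{(0)}-R^{(1)}\|=\mathcal O(\varepsilon),\tag{22}$$

where $P_k$ projects onto depth $k$ in layer 0.

We also need to compare the traces:

$$\operatorname{Tr}A_0-\operatorname{Tr}A_1=\mathcal O(\varepsilon N).\tag{23}$$

Without the tilt, summing Eq. 18 over all partitions of 1 or 2 gives the first two moments of $\operatorname{Tr}A_b$. These are $r_b$ and:

$$\frac{r_b^2}{2}\Big[\prod_i\big(1+1/N_i^{(b)}\big)+\prod_i\big(1-1/N_i^{(b)}\big)\Big]=r_b^2+\mathcal O(1).$$

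Since $\varepsilon N\to\infty$, Eq. 23 holds without the tilt by Chebyshev's inequality. By item 4, the tilt does not affect diagonal entries of $A_b$ of depth greater than $K$. By Eq. 22, the other diagonal entries contribute $\mathcal O(\varepsilon N)$ to the difference both before and after the tilt. This proves Eq. 23.

*Step 5: the conditions of Proposition 2.* Split layer 0 into depth 0 and the rest, so that $A_{11}=R^\dagger R$. Define:

$$G=\begin{pmatrix}R&(R^\dagger)^{-1}A_{12}\\[2pt]0&\big(A_{22}-A_{21}A_{11}^{-1}A_{12}\big)^{1/2}\end{pmatrix},\qquad B=\frac{r_0}{\operatorname{Tr}A}\,GG^\dagger .$$

Then $G^\dagger G=A$, so $V=UYG^{-1}$ is a Haar isometry independent of $\lambda$ and $B$. Moreover:

$$r_0\varrho=VBV^\dagger,\qquad E=VP_0.\tag{24}$$

Expand the inverses and the square root about the identity. This expresses $GG^\dagger-I$ as a noncommutative power series in the five operators:

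$$R-P_0,\qquad R^\dagger-P_0,\qquad A_{12},\qquad A_{21},\qquad A_{22}-(I-P_0).$$

The series has universal coefficients, no constant term, and a positive radius of absolute convergence. Each of the five operators $M$ has norm at most $\delta$ and connects depths that differ by at most $2K$.

Let $u=\sum_ku_kP_k$ be any positive weight with $z^{-1}\le u_{k+1}/u_k\le z$. Splitting $M$ into its $4K+1$ block diagonals gives:

$$\|u^{-1}Mu\|\le\delta':=(4K_0+1)z^{2K_0}\delta.\tag{25}$$

We now fix $\delta$, and hence $L$, so that $\delta'$ is a sufficiently small absolute constant. Take $u=w^{-1}$ and sum the series. Since $r_0/\operatorname{Tr}A_b$ is within $2\delta+o(1)$ of one, we obtain $\|w(B_b-I)w^{-1}\|\le\frac12$.

Next take $u_k=\min\{1,z^{\ell-k}\}$. At depths $2\ell-2K$ and above, $u_k=\mathcal O(N^{-3})$. Equation 22 therefore gives $\|(M^{(0)}-M^{(1)})u\|=\mathcal O(\varepsilon)$ for each of the five operators. For a monomial of degree $s$, we have:

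$$\big(M_1^{(0)}\cdots M_s^{(0)}-M_1^{(1)}\cdots M_s^{(1)}\big)u=\sum_{i=1}^s\Big(\prod_{j<i}M_j^{(0)}\Big)\big(M_i^{(0)}-M_i^{(1)}\big)u\prod_{j>i}\big(u^{-1}M_j^{(1)}u\big).$$

By Eq. 25, its norm is at most $s\,\delta'^{\,s-1}\mathcal O(\varepsilon)$. Sum the series, and use $u\Pi=\Pi$ and Eq. 23. The result is $\|\Pi(B_0-B_1)\Pi\|=\mathcal O(\varepsilon)$. Thus Eq. 7 holds with $\mathcal O(\varepsilon)$ in place of $\varepsilon$.

In particular, with probability $1-o(1)$, every nonzero eigenvalue of $C$ lies in $[\frac12,\frac32]$. On this event $m\|\varrho\|=o(1)$, and $C$ satisfies $H_b$. For $b=1$, the last claim uses $J\le r_1-r_0\le S$ and $\kappa=J/2$.

*Step 6: conclusion.* Take any protocol of duration $T\le N^{1-3\zeta}$. The generator in Eq. 1 is linear in $C$. By the Lie–Trotter formula, we may let $\mathcal U_{r_0\varrho}$, $\gamma\mathcal D_{r_0\varrho}$, and the reserved modes act in separate steps. The error is arbitrarily small, uniformly in $\varrho$. The steps for the reserved modes are known channels, so we absorb them into the controls.

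An excitation step of length $t$ can be simulated exactly from copies of $\varrho$. Apply the known instrument with Kraus operators:

$$I-(1-e^{-r_0t/2})|0\rangle\langle0|,\qquad\sqrt{1-e^{-r_0t}}\,|0\rangle\langle0|.$$

On the second outcome, replace the sensor by a fresh copy of $\varrho$. The expected number of copies used is at most $r_0T\le N^{2-3\zeta}=o(n)$. Thus $n$ copies suffice except with probability $o(1)$.

By Eqs. 19 and 20, replacing these copies by $\omega_{\lambda,E}$ changes the averaged output by $o(1)$. By Eq. 24, a protocol that is told $\lambda$ and $VP_0$ can prepare this state itself. Its only other access to $C$ is through $\mathcal D_{VB_bV^\dagger}$, for a time $\tau=\gamma T\le N^{2-3\zeta}$.

Couple the two values of $\lambda$ to agree with probability $1-o(1)$, and couple $B_0$ and $B_1$ as in Step 4. We may apply Proposition 2 with $D=N^4$, since $d-N\ge r_1N^4$. By Eq. 14:

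$$\varepsilon^2\tau\le\frac{Q^2\gamma J^2T}{N^2}\le N^{-\zeta},\qquad\tau z^{-\ell}=\mathcal O(N^{-1}),\qquad\tau D^{-1/2}\le N^{-3\zeta}.$$

The output distributions under the two priors are therefore $o(1)$ apart in total variation. Each prior satisfies its hypothesis with probability $1-o(1)$ and has $\operatorname{Tr}C=N$. A protocol with both errors at most $1/3$ would separate them by $1/3-o(1)$, which is impossible for large $N$. ∎
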